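\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\LL}{\mathcal L}
\newcommand{\CC}{\mathcal C}
\newcommand{\NN}{\mathcal N}
\newcommand{\TT}{\mathcal T}
\newcommand{\GG}{\mathcal G}
\newcommand{\dd}{\,\mathrm d}

\title{The Optimal Inventory Band Near Certainty\\ about the Demand Trend}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Brownian inventory is controlled in both directions at proportional cost, and its unobserved drift is either $\mu_0$ or $\mu_1$. Federico, Ferrari and Rodosthenous showed that it should be kept between two boundaries which depend on the belief $p$ in $\mu_1$. We ask how these boundaries join the full-information thresholds at $p=0$ and $p=1$. We answer this for real-analytic holding costs with positive second derivative and standard growth. If $|\mu_0|<\mu_1$, the two ends behave differently. The boundaries are real-analytic on $[0,1)$, including the endpoint. At $p=1$ they are of class $C^\beta$ for every $\beta$ below
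\[
n=\frac{\mu_1^2+2\rho\eta^2+\pi^2\eta^4/L^2}{\mu_1^2-\mu_0^2},
\]
where $\rho$ is the discount rate, $\eta$ the volatility and $L$ the width of the optimal band for the known drift $\mu_1$. For each cost, this exponent is sharp outside a closed null set of parameters. When $\mu_1$ exceeds an explicit bound, both boundaries have unbounded second derivative, with no exceptional parameters. If $\mu_0=-\mu_1$, the boundaries are analytic on all of $[0,1]$.
\end{abstract}

\section{Introduction}

This paper concerns the inventory policy of a manager who is almost sure of the trend of demand. When the trend is known, it is optimal to hold a Brownian inventory between two constant thresholds \cite{HT}. Federico, Ferrari and Rodosthenous \cite{FFR} solved the problem in which the trend takes one of two values and has to be learned. The thresholds then become monotone functions of the belief. After a change of coordinates, they are Lipschitz continuous and solve a system of integral equations.

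The belief converges to $0$ or $1$, so the manager eventually uses only the two ends of these curves. At the ends the belief equation degenerates, and the change of coordinates sends them to infinity. We therefore ask: \emph{how does the optimal band turn into the full-information band as the last doubt disappears?}

\medskip
\noindent\textbf{The model and the results.}
The inventory has volatility $\eta$ and drift $\mu\in\{\mu_0,\mu_1\}$, with $\mu_0<\mu_1$. Costs are discounted at rate $\rho$. The holding cost $C$ is real-analytic, has $C''>0$, and satisfies the growth conditions of \cite{FFR}; a quadratic cost is the main example. Let $a_+(p)<a_-(p)$ be the optimal boundaries at the belief $p=\mathsf P(\mu=\mu_1)$.

By reflection we may assume $\mu_0+\mu_1\ge0$. In the case of equality, $a_\pm$ are analytic on $[0,1]$. Otherwise $|\mu_0|<\mu_1$, and we call $\mu_0$ the \emph{slow} trend and $\mu_1$ the \emph{fast} trend. We then prove the following.

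$(a)$ The boundaries are real-analytic on $[0,1)$ (Theorem \ref{thm:analytic}). Each is thus the analytic continuation of its Taylor series at $p=0$. The coefficients are computed recursively from linear ordinary differential equations (Remark \ref{rem:series}).

$(b)$ Let $n>1$ be the number in the abstract. Near $p=1$, each boundary is a polynomial plus a multiple of $(1-p)^n$, up to higher-order terms. A logarithmic factor appears when $n$ is an integer (Theorem \ref{thm:expansion}).

$(c)$ For each cost, that multiple is nonzero unless the parameters lie in the zero set of a nontrivial real-analytic function (Theorem \ref{thm:generic}). So the boundaries are always $C^1$ on $[0,1]$, but for almost no parameters are they $C^\infty$ there.

$(d)$ If $\mu_1^2>2\mu_0^2+2\rho\eta^2+4\pi^2\eta^4/L^2$, then both $a_+''$ and $a_-''$ are unbounded near $p=1$ (Theorem \ref{thm:curvature}).

We do not decide whether the exceptional set in $(c)$ is empty.

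The following heuristic explains the asymmetry; it is not used in the proofs. A long spell without intervention is evidence for the slow trend. Over such a spell of length $t$, the odds of $\mu_0$ grow like $e^{\omega t}$, where $\omega=(\mu_1^2-\mu_0^2)/(2\eta^2)$. This confirms a manager who believes in $\mu_0$. For one who believes in $\mu_1$, it raises a doubt $\varepsilon$ to order one in time $\omega^{-1}\log(1/\varepsilon)$. Under $\mu_1$, the discounted probability of so long a spell is of order $\varepsilon^n$.

\medskip
\noindent\textbf{Related work and overview of the analysis.}
Free boundaries with a two-point unknown drift arise in investment \cite{DMV,GN}, dividend problems \cite{DeA} and stopping games \cite{DGV}. The regularity results there, like those of \cite{FFR}, concern properties such as monotonicity, continuity and local Lipschitz continuity. For opposite drifts, Gaitsgori and Karatzas \cite{GK} solve a stopping problem through a family of one-dimensional problems; our case $\mu_0=-\mu_1$ has the same structure.

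Away from degenerate points, higher regularity is well understood. Differentiating an obstacle problem in time gives a Stefan problem \cite[Chapter VIII]{KS}. In classical one-dimensional settings the latter has a smooth \cite{Sch} and even analytic \cite{Fr} boundary. De Angelis and Lamberton \cite{DL} pass from Lipschitz to $C^1$ boundaries by probabilistic means, and \cite{JKPR} gives conditions for smooth boundaries in reversible investment. Such local results do not reach $p\in\{0,1\}$. The closest analogue of our question that we know is the behaviour of the American put boundary far from expiry \cite{ACL,CCC}. We know of no earlier result on analyticity up to a degenerate belief, or on a sharp exponent there, for problems of the present kind.

We work in the parabolic coordinates of \cite{FFR} (see also \cite{DeA,JP}). There the band solves a Stefan problem on the whole time axis. It leaves the slow trend's thresholds at time $-\infty$ and reaches those of the fast trend at time $+\infty$. We write it as an initial value problem at $-\infty$ and apply Angenent's parameter trick \cite{A90}, which gives $(a)$. A spectral expansion at $+\infty$ gives $(b)$.

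The singular coefficient depends on the whole solution, so local analysis cannot show that it is nonzero. We represent it by testing against an explicit solution of the adjoint equation, in the spirit of \cite{BBD}. We then continue it meromorphically in the parameters and compute a residue at $n=2$, which gives $(c)$. Part $(d)$ uses a Sturm-type argument on sign changes (cf.\ \cite{A88}).

\medskip
\noindent\textbf{Plan of the paper.}
Section \ref{sec:model} sets up the problem and recalls what we need from \cite{FFR}. Section \ref{sec:stefan} derives the Stefan problem. Sections \ref{sec:analytic}, \ref{sec:expansion} and \ref{sec:sharp} treat analyticity, the expansion at $p=1$ and its sharpness. The residue is computed in Appendix \ref{app}.

\section{Problem Formulation and Known Results}\label{sec:model}

Let $B$ be a Brownian motion, and let $\mu\in\{\mu_0,\mu_1\}$ be independent of $B$, with $\mu_0<\mu_1$ and $\mathsf P(\mu=\mu_1)=p\in(0,1)$. A control is a pair $P^\pm$ of nondecreasing right-continuous processes with $P^\pm_{0-}=0$, adapted to the filtration of $\mu t+\eta B_t$. Given $\eta,\rho,K^\pm>0$, put $X_t=x+\mu t+\eta B_t+P^+_t-P^-_t$ and
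\[
V(x,p)=\inf_{P^\pm}\mathsf E\int_0^\infty e^{-\rho t}\big(C(X_t)\dd t+K^+\dd P^+_t+K^-\dd P^-_t\big).
\]
The following is our \textbf{standing assumption}.

\begin{assumption}\label{ass}
The function $C$ is real-analytic on $\R$, and $C'(\pm\infty)=\pm\infty$. For some $q\ge2$ and $M>0$,
\[
0\le C\le M(1+|x|^q),\qquad |C'|\le M(1+C)^{1-1/q},\qquad 0<C''\le M(1+C)^{1-2/q}.
\]
\end{assumption}

This implies \cite[Assumption 2.1]{FFR}. It holds for every nonnegative polynomial with $C''>0$. We write
\begin{gather*}
f=C',\qquad \kappa_+=-K^+,\qquad \kappa_-=K^-,\qquad k=\frac{\mu_1-\mu_0}{\eta^2},\qquad \omega=\frac{\mu_1^2-\mu_0^2}{2\eta^2},\\
\A_i=\tfrac12\eta^2\partial_{xx}+\mu_i\partial_x-\rho,\qquad D_\pm(x)=\frac{2}{\eta^2}\big(\rho\kappa_\pm-f(x)\big).
\end{gather*}
Let $x^\circ_\pm$ be the zero of $D_\pm$, so that $x_+^\circ<x_-^\circ$. As in \cite{FFR}, the subscript $+$ marks the \emph{lower} boundary, where $P^+$ acts.

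The reflection $x\mapsto-x$ replaces $(\mu_0,\mu_1,p,K^\pm)$ by $(-\mu_1,-\mu_0,1-p,K^\mp)$. We may and do assume $\omega\ge0$. The parameters with $\omega>0$ form the convex open set
\[
\Theta=\{\vartheta=(\mu_0,\mu_1,\eta,\rho,K^+,K^-):\ |\mu_0|<\mu_1,\ \ \eta,\rho,K^\pm>0\}.
\]

\subsection{The full-information thresholds}

When the drift is known to be $\mu_i$, the marginal value $w_i$ is the value of a one-dimensional stopping game. It is classical (cf.\ \cite{HT}) that $w_i$ is constant on either side of a bounded interval $[\alpha^i_+,\alpha^i_-]$ and solves
\begin{equation}\label{eq:known}
\A_iw=-f\ \text{ on }(\alpha_+,\alpha_-),\qquad w(\alpha_\pm)=\kappa_\pm,\qquad w'(\alpha_\pm)=0.
\end{equation}

\begin{lemma}\label{lem:known}
Problem \eqref{eq:known} has no other solution. We have $w_i'>0$ on $(\alpha_+^i,\alpha_-^i)$ and $\alpha^i_+<x^\circ_+<x^\circ_-<\alpha^i_-$. The thresholds $\alpha^i_\pm$ depend analytically on the parameters.
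\end{lemma}

\begin{proof}
Any solution satisfies $\A_iw'=-f'<0$. The maximum principle and Hopf's lemma give $w'>0$ inside the interval and $\pm w''(\alpha_\pm)>0$. The equation gives $w''(\alpha_\pm)=D_\pm(\alpha_\pm)$, whence the inequalities. Extended by constants, $w$ is $C^1$ with values in $[\kappa_+,\kappa_-]$. Moreover, $\A_iw+f$ is negative to the left of $\alpha_+$ and positive to the right of $\alpha_-$. It\^o's formula identifies $w$ with the value of the game, which proves uniqueness.

For $x_+<x_-$, let $y$ solve $\A_iy=-f$ with $y(x_\pm)=\kappa_\pm$. At a solution of \eqref{eq:known}, the derivatives of $y$ with respect to $x_\pm$ solve the homogeneous equation with zero boundary values, so they vanish. The Jacobian of $(x_+,x_-)\mapsto(y'(x_+),y'(x_-))$ is therefore
\begin{equation}\label{eq:jac}
\operatorname{diag}\big(D_+(x_+),D_-(x_-)\big).
\end{equation}
It is invertible, and the analytic implicit function theorem applies.
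\end{proof}

For $\omega>0$ we define
\begin{equation}\label{eq:n}
L=\alpha^1_--\alpha^1_+,\qquad n_j=\frac{\mu_1^2+2\rho\eta^2+j^2\pi^2\eta^4/L^2}{\mu_1^2-\mu_0^2}\quad(j\ge1),\qquad n=n_1>1.
\end{equation}
Note that $L$ does not depend on $\mu_0$, and that $L>x^\circ_--x^\circ_+$ for every $\mu_1$.

\subsection{The problem with unknown drift}

Introduce a coordinate $s$ by writing the odds and the belief as
\[
\Phi(x,s)=e^{kx+s},\qquad \Pi=\Phi/(1+\Phi).
\]
Thus $s=-ky$ in the notation of \cite[Section 7]{FFR}. Put $\LL_i=\omega\partial_s-\A_i$ and $\LL=(1-\Pi)\LL_0+\Pi\LL_1$. A direct computation gives
\begin{equation}\label{eq:conj}
\LL_0(\Phi h)=\Phi\,\LL_1h.
\end{equation}
The next statement collects Propositions 3.1, 3.2, 7.3 and 7.7 of \cite{FFR}, together with facts from their proofs, and Theorem 6.1 of the same paper.

\begin{proposition}[\cite{FFR}]\label{prop:FFR}
The derivative $v=V_x$ exists. Put $u(x,s)=v(x,\Pi(x,s))$.
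\begin{enumerate}
\item[(i)] The function $v$ is continuous and nondecreasing in each variable, and $w_0\le v(\cdot,p)\le w_1$.
\item[(ii)] We have $\{\kappa_+<v<\kappa_-\}=\{a_+(p)<x<a_-(p)\}$ for two nonincreasing functions $a_\pm$. Reflection at $a_\pm$, evaluated at the current belief, is optimal.
\item[(iii)] We have $\CC:=\{\kappa_+<u<\kappa_-\}=\{c_+(s)<x<c_-(s)\}$, where $c_\pm$ are nonincreasing and Lipschitz with constant $1/k$.
\item[(iv)] The function $u$ belongs to $C^1(\R^2)$ and is a classical solution of $\LL u=f$ in $\CC$.
\end{enumerate}
\end{proposition}

In \cite{FFR}, part $(iv)$ is stated for $\hat v=(1+\Phi)u$, which solves $\LL_0\hat v=(1+\Phi)f$. The two forms are equivalent by \eqref{eq:conj}. When $\omega=0$, we use $(iv)$ only for each fixed $s$, where it is one-dimensional smooth fit. Part $(i)$ gives
\begin{equation}\label{eq:sandwich}
\alpha^1_\pm\le c_\pm\le\alpha^0_\pm,\qquad 0\le ku_s\le u_x.
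\end{equation}
By Lemma \ref{lem:known}, both $c_--c_+$ and $\pm D_\pm(c_\pm)$ are bounded below by positive constants.

\section{A Stefan Problem for the Free Boundaries}\label{sec:stefan}

From now on $\omega>0$, except in Theorem \ref{thm:analytic}.$(ii)$.

\subsection{Tools from linear theory}

Let $J$ be $\R$ or a half-line $(-\infty,T]$. We write $C^\beta(J)$ for the H\"older space with its global norm, which includes the supremum norm. We write $H^\beta$ for the parabolic H\"older space $C^{\beta,\beta/2}([0,1]\times J)$, also with its global norm.

Consider bounded curves $c_\pm$ such that $\ell=c_--c_+$ is bounded away from zero. We \emph{straighten} the domain between them by setting $x=c_+(s)+\xi\ell(s)$. Then $\LL_i$ becomes
\begin{equation}\label{eq:straight}
\omega\partial_s-\frac{\eta^2}{2\ell^2}\partial_{\xi\xi}-\frac{\mu_i+\omega(c_+'+\xi\ell')}{\ell}\,\partial_\xi+\rho .
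\end{equation}
We use three standard facts. The first two apply to $\LL_0$, $\LL_1$ and $\LL$.

\smallskip
\noindent(M) \emph{Maximum principle.} A subsolution that is bounded for $s\le T$ and nonpositive on the lateral boundary is nonpositive for $s\le T$. To see this, compare it with a multiple of $e^{-\rho(s-T')/\omega}$ and let $T'\to-\infty$. The same holds on subdomains.

\smallskip
\noindent(S) \emph{Estimates up to the boundary} \cite[Chapter IV]{LSU}. Consider a bounded solution, continuous up to the boundary, with right-hand side $f$ and constant boundary values. If $c_\pm$ are Lipschitz, the local $W^{2,1}_q$ estimates put its $\xi$-derivative in $H^{1/2}$. If $c_\pm\in C^{1+\beta/2}$ with $\beta>0$ not an integer, the Schauder estimates put the solution in $H^{2+\beta}$. In the latter case, \eqref{eq:straight} with zero boundary values is an isomorphism from $H^{2+\beta}$ onto $H^\beta$. This follows by solving from time $T'\to-\infty$ and using (M).

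\smallskip
\noindent(I) \emph{Interpolation.} Suppose that $h$ has bounded derivatives of all orders on $[0,1]\times[0,\infty)$ and that $\|h(\cdot,s)\|_{L^2}=O(e^{-\beta s})$. Then $h$ and each of its derivatives are $O(e^{-\beta's})$, uniformly in $\xi$, for every $\beta'<\beta$. This is the Gagliardo--Nirenberg inequality on unit squares.

\subsection{Splitting the marginal value by trend}

Define $u^1=\hat v_s/\Phi$ and $u^0=\hat v-\hat v_s$. Then
\begin{equation}\label{eq:split}
u=(1-\Pi)u^0+\Pi u^1,\qquad u_s=\Pi(u^1-u)=(1-\Pi)(u-u^0).
\end{equation}

\begin{proposition}\label{prop:stefan}
The following hold, with bounds that are locally uniform in $\vartheta\in\Theta$.
\begin{enumerate}
\item[(i)] Each $u^i$ is bounded, solves $\LL_iu^i=f$ in $\CC$, and equals $\kappa_\pm$ on $x=c_\pm(s)$.
\item[(ii)] The functions $c_\pm$ on $\R$ and $u,u^0,u^1$ on $\overline\CC$ have bounded derivatives of all orders. On $x=c_\pm(s)$,
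\begin{equation}\label{eq:stefan}
D_\pm(c_\pm)\,c_\pm'=-\Pi\,u^1_x=(1-\Pi)\,u^0_x.
\end{equation}
\item[(iii)] We have $c'_\pm=O(e^{-|s|})$, $c_\pm(-\infty)=\alpha^0_\pm$ and $c_\pm(+\infty)=\alpha^1_\pm$. After straightening, $u^1(\cdot,s)\to w_1$ in $C^2$ as $s\to+\infty$.
\item[(iv)] We have $1+kc_\pm'>0$ and $a_\pm\big(\Pi(c_\pm(s),s)\big)=c_\pm(s)$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Proof of (i).} By (S), $u_x$ is bounded, and by \eqref{eq:sandwich} so is $u_s$. Hence $\hat v$ and $\hat v_s$ are bounded on each set $\CC\cap\{s\le T\}$. They are smooth inside $\CC$, and differentiation gives $\LL_0\hat v_s=\Phi f$. By Proposition \ref{prop:FFR}.$(iv)$, $\hat v_s=\Phi\kappa_\pm$ on the boundary. This yields the equations and boundary values for $u^i$. Since $\LL_0\Phi=\rho\Phi$ and $\LL_01=\rho$, (M) bounds $|\hat v_s|$ by a multiple of $\Phi$ and $|u^0|$ by a constant.

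\emph{Proof of (ii).} By (S), $u_x$ and $u^i_x$ are H\"older continuous up to the boundary. By \eqref{eq:split} so are $u_s$ and $u_{xs}$, and by the equation so is $u_{xx}$. On the boundary $u_x=u_s=0$, so $u_{xx}=D_\pm(c_\pm)$ there.

Since $c_\pm$ are monotone, two nearby boundary points can be joined in $\overline\CC$ by two segments parallel to the axes. Integrating the gradient of $u_x$ along them gives
\[
0=u_{xx}\,\Delta c_\pm+u_{xs}\,\Delta s+o(|\Delta s|).
\]
Thus $c_\pm$ are differentiable and $D_\pm(c_\pm)c'_\pm=-u_{xs}$. With \eqref{eq:split}, this is \eqref{eq:stefan}.

In particular $c_\pm\in C^{5/4}$. If $c_\pm\in C^{1+\beta/2}$, then $u^1\in H^{2+\beta}$ by (S), so $c'_\pm\in C^{(1+\beta)/2}$ by \eqref{eq:stefan}. Induction over $\beta=\frac12,\frac32,\dots$ proves the claim.

\emph{Proof of (iii).} The bound on $c'_\pm$ follows from the two expressions in \eqref{eq:stefan}. As $s\to+\infty$, the functions $1-\Pi$, $u_s$ and $u-u^1$ tend to zero with all their derivatives, by \eqref{eq:split}. Every $C^2$ limit point of $u(\cdot,s)$ therefore solves \eqref{eq:known} with $i=1$, and Lemma \ref{lem:known} identifies it. The argument at $-\infty$ is the same.

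\emph{Proof of (iv).} The operator $\partial_x-k\partial_s$ annihilates $\Pi$, so it commutes with $\LL$. Hence $h=u_x-ku_s\ge0$ solves $\LL h=f'>0$ and vanishes on the boundary. Hopf's lemma gives $\pm h_x>0$ on $x=c_\pm(s)$, where $h_x=D_\pm(c_\pm)(1+kc'_\pm)$. So the log-odds $s+kc_\pm(s)$ along each boundary is an increasing diffeomorphism of $\R$. The identity for $a_\pm$ follows.
\end{proof}

\section{Analyticity up to Certainty about the Slow Trend}\label{sec:analytic}

We now treat \eqref{eq:stefan} as an equation for the boundaries alone. For $J=\R$ or $J=(-\infty,0]$, consider the convex open set
\[
\mathcal U_J=\{c\in C^{5/4}(J)^2:\ \sup c_+<x_+^\circ,\ \ \inf c_->x_-^\circ\}.
\]
For $c\in\mathcal U_J$, let $y$ be the bounded solution of $\LL_1y=f$ between the two curves, with boundary values $\kappa_\pm$. Set $\NN_\pm[c](s)=y_x(c_\pm(s),s)$.

The coefficients in \eqref{eq:straight} and the right-hand side $f(c_++\xi\ell)$ are analytic functions of $(c,\vartheta)$ with values in the Banach algebra $H^{1/2}$. Inversion of operators is analytic, so by (S) the map $\NN$ is analytic with values in $C^{3/4}(J)^2$. By (M), $\NN[c](s)$ depends only on $c|_{(-\infty,s]}$.

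Let $\sigma(s)=e^s/(1+e^s)$, and define
\begin{align*}
\TT g(s)&=\frac1{1+e^s}\int_{-\infty}^se^tg(t)\dd t,\\
\GG_\pm(c,\lambda)&=c_\pm-\alpha^0_\pm-\frac{\lambda e^{kc_\pm}}{1-\sigma+\sigma\lambda e^{kc_\pm}}\;\frac{\NN_\pm[c]}{D_\pm(c_\pm)}.
\end{align*}
For $\lambda>0$, the shifted optimal boundaries $c(\cdot+\log\lambda)$ lie in $\mathcal U_J$ and solve
\begin{equation}\label{eq:fixed}
c=\alpha^0+\TT\GG(c,\lambda).
\end{equation}
Indeed, by \eqref{eq:stefan} the derivative of $(1+e^s)(c-\alpha^0)$ is $e^s\GG(c,\lambda)$, and $c(-\infty)=\alpha^0$.

\begin{lemma}\label{lem:volterra}
Let $\mathcal R:C^{5/4}(J)^2\to C^{3/4}(J)^2$ be bounded and linear. Suppose that, for every $T$, $\mathcal Rh$ vanishes on $(-\infty,T]$ whenever $h$ does. Then $h=\TT\mathcal Rh$ implies $h=0$.
\end{lemma}

\begin{proof}
Let $\|\cdot\|_{\beta,T}$ be the $C^\beta$ norm on $(-\infty,T]$. Extending $h$ from $(-\infty,T]$ to $J$, we get $\|\mathcal Rh\|_{3/4,T}\le M\|h\|_{5/4,T}$ with $M$ independent of $T$. Since $(\TT g)'=\sigma(g-\TT g)$, it follows that
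\[
\|h\|_{7/4,T}\le M'\min(1,e^T)\,\|h\|_{5/4,T}.
\]
So $h=0$ on some half-line. If $h=0$ on $(-\infty,T]$ and $0<\delta\le1$, then
\[
\|h\|_{5/4,T+\delta}\le M''\delta^{1/2}\|h\|_{7/4,T+\delta}\le M'M''\delta^{1/2}\|h\|_{5/4,T+\delta}.
\]
Hence the half-line on which $h$ vanishes can be extended in steps of fixed length.
\end{proof}

\begin{proposition}\label{prop:IFT}
\begin{enumerate}
\item[(i)] For $\lambda>0$, equation \eqref{eq:fixed} has exactly one solution in $\mathcal U_J$.
\item[(ii)] The functions $\lambda\mapsto c_\pm(\log\lambda)$ are real-analytic on $[0,\infty)$.
\item[(iii)] The map $\vartheta\mapsto c\in C^{5/4}(\R)^2$ is real-analytic on $\Theta$.
\end{enumerate}
\end{proposition}

Here and below, analyticity at an endpoint means that the function extends analytically past it.

\begin{proof}
\emph{Proof of (i).} Apply Lemma \ref{lem:volterra} to the difference of two solutions. For $\mathcal R$ take the average of the derivative $\GG_c$ over the segment joining them.

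\emph{Proof of (ii) and (iii).} We apply the analytic implicit function theorem to \eqref{eq:fixed} at two points. At both, $I-\TT\GG_c$ is injective by Lemma \ref{lem:volterra}, so it is invertible once $\TT\GG_c$ is shown to be compact. The image of the unit ball under $\TT\GG_c$ is bounded in $C^{7/4}$, and its elements tend to zero uniformly as $s\to-\infty$. By Arzel\`a--Ascoli and interpolation, this gives compactness for $J=(-\infty,0]$. For $J=\R$ we also need uniform decay at $+\infty$.

\emph{Step 1: $J=(-\infty,0]$ and $\lambda=0$.} Here $1-\sigma\ge\frac12$, so $\GG$ is analytic near the solution $(c,\lambda)=(\alpha^0,0)$. We obtain an analytic branch of solutions for small $|\lambda|$. By $(i)$, it equals $c(\cdot+\log\lambda)$ when $\lambda>0$. Evaluating at $s=0$ proves $(ii)$ at $\lambda=0$.

\emph{Step 2: $J=\R$, $\lambda=1$ and $c$ optimal.} Perturb $c$ in a direction $h$. The derivative of the straightened solution is $\dot y+((1-\xi)h_++\xi h_-)u^1_x$, where $\dot y$ is the bounded solution of $\LL_1\dot y=0$ with boundary values $-u^1_xh_\pm$. The derivative of $\NN_\pm$ is therefore $u^1_{xx}h_\pm+\dot y_x$, evaluated on the boundary.

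Let $s\to+\infty$. On the boundary, $u^1_x\to0$ with all its derivatives along the curve, and $u^1_{xx}/D_\pm(c_\pm)\to1$, by Proposition \ref{prop:stefan}. By (M) and the Schauder estimates, $\dot y_x\to0$ uniformly for $\|h\|\le1$. The first fraction in $\GG$ tends to $1$. Hence the term containing $u^1_{xx}h_\pm$ cancels in the limit against the derivative $h_\pm$ of the first term of $\GG$, and $\GG_ch\to0$ uniformly for $\|h\|\le1$. The same is then true of $\TT\GG_ch$, so $\TT\GG_c$ is compact.

We obtain a branch of solutions which is analytic in $(\lambda,\vartheta)$. By $(i)$ it equals $c(\cdot+\log\lambda;\vartheta)$. This proves $(iii)$ and the rest of $(ii)$.
\end{proof}

\begin{theorem}\label{thm:analytic}
Let Assumption \ref{ass} hold, and set $a_\pm(i)=\alpha^i_\pm$ for $i=0,1$.
\begin{enumerate}
\item[(i)] If $|\mu_0|<\mu_1$, then $a_\pm$ are real-analytic on $[0,1)$.
\item[(ii)] If $\mu_0=-\mu_1$, then $a_\pm$ are real-analytic on $[0,1]$.
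\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Proof of (i).} Along each boundary, $p/(1-p)=\lambda\exp(kc_\pm(\log\lambda))$. This function of $\lambda$ is analytic on $[0,\infty)$. Its derivative is $e^{k\alpha^0_\pm}$ at zero, and is positive elsewhere by Proposition \ref{prop:stefan}.$(iv)$. It therefore has an analytic inverse.

\emph{Proof of (ii).} Now $\LL$ contains no $s$-derivative. With $t=\sigma(s)$, its drift involves only $\Pi=te^{kx}/(1-t+te^{kx})$, which is analytic for $t\in[0,1]$. The bounded monotone functions $c_\pm$ extend continuously to $t\in[0,1]$. For each $t$ they solve the analogue of \eqref{eq:known} with drift $\mu_0+(\mu_1-\mu_0)\Pi$. In particular they equal $\alpha_\pm^i$ at $t=i$.

The Jacobian is again \eqref{eq:jac}, and it is invertible by \eqref{eq:sandwich}. So $c_\pm$ are analytic in $t\in[0,1]$, and $u$ is smooth on $\overline\CC$. The proof of Proposition \ref{prop:stefan}.$(iv)$ now applies, with Hopf's lemma in the variable $x$ alone. Along each boundary, $\mathrm dp/\mathrm dt$ is thus positive on $(0,1)$. It equals $e^{k\alpha^0_\pm}$ at $t=0$ and $e^{-k\alpha_\pm^1}$ at $t=1$, and we invert as before.
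\end{proof}

\section{Expansion near Certainty about the Fast Trend}\label{sec:expansion}

From now on we abbreviate $\alpha_\pm=\alpha^1_\pm$, $D_\pm=D_\pm(\alpha_\pm)$ and $\psi=e^{-s}$. The Dirichlet eigenfunctions of $\A_1$ on $[\alpha_+,\alpha_-]$ are
\[
\phi_j(x)=e^{-\mu_1x/\eta^2}\sin\frac{j\pi(x-\alpha_+)}{L},\qquad \A_1\phi_j=-\omega n_j\phi_j.
\]
They form an orthogonal basis of $L^2(e^{2\mu_1x/\eta^2}\mathrm dx)$.

\subsection{The regular part}\label{sec:regular}

Let $w$ and $z$ be the solutions on all of $\R$ of
\[
\A_1w=-f,\qquad \A_0z=-f,\qquad w(\alpha_\pm)=z(\alpha_\pm)=\kappa_\pm .
\]
On $[\alpha_+,\alpha_-]$ we have $w=w_1$. Since $\A_0(w-z)=-(\mu_1-\mu_0)w'<0$ inside this interval, Hopf's lemma gives $z'(\alpha_+)<0<z'(\alpha_-)$. Put
\[
F^1_\pm(x,\psi)=\kappa_\pm-w(x)+\psi e^{-kx}\big(\kappa_\pm-z(x)\big).
\]
At $(\alpha_\pm,0)$ we have $\partial_xF_\pm^1=0$ and $\partial_{xx}F_\pm^1=-D_\pm\ne0$. So for small $\psi$ the function $F^1_\pm(\cdot,\psi)$ has a critical point $\gamma^1_\pm(\psi)$ near $\alpha_\pm$, which is analytic in $\psi$. By Taylor's formula, its critical value is $\zeta^1_\pm\psi^2+O(\psi^3)$, where
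\begin{equation}\label{eq:first}
\gamma^1_\pm(\psi)=\alpha_\pm-\frac{e^{-k\alpha_\pm}z'(\alpha_\pm)}{D_\pm}\,\psi+O(\psi^2),\qquad
\zeta^1_\pm=\frac{e^{-2k\alpha_\pm}z'(\alpha_\pm)^2}{2D_\pm}.
\end{equation}

We continue by induction over the integers $2\le j<n$. Suppose that the critical value of $F^{j-1}_\pm$ is $\zeta_\pm^{j-1}\psi^j+O(\psi^{j+1})$. Since $j<n$, there is a unique $d_j$ on $\R$ with
\begin{equation}\label{eq:recursion}
(\A_1+j\omega)d_j=0,\qquad d_j(\alpha_\pm)=\zeta^{j-1}_\pm .
\end{equation}
Set $F^j_\pm=F^{j-1}_\pm-\psi^jd_j$. Its critical point is $\gamma^j_\pm=\gamma^{j-1}_\pm+O(\psi^j)$. Its critical value is $O(\psi^{j+1})$, and we call the coefficient of $\psi^{j+1}$ in it $\zeta^j_\pm$.

Fix an integer $1\le N<n$, and drop the superscript $N$ from $F$, $\gamma$ and $\zeta$. The remainder
\begin{equation}\label{eq:r}
r=(1+\psi e^{-kx})u-w-\psi e^{-kx}z-\sum_{j=2}^N\psi^jd_j
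\end{equation}
solves $\LL_1r=0$ in $\CC$, by \eqref{eq:conj}. It has bounded derivatives of all orders for $s\ge0$. On $x=c_\pm(s)$, smooth fit gives $r=F_\pm$ and $r_x=\partial_xF_\pm$. Since $c_\pm-\alpha_\pm=O(\psi)$, Taylor's formula at the critical point shows that, on the boundary,
\begin{equation}\label{eq:cauchy}
r=\zeta_\pm\psi^{N+1}+O\big(\psi^{N+2}+|c_\pm-\gamma_\pm|^2\big),\qquad r_x=-\big(D_\pm+O(\psi)\big)(c_\pm-\gamma_\pm).
\end{equation}

\begin{lemma}\label{lem:decay}
Let $\beta<\min(n,N+1)$. As $s\to+\infty$, the functions $c_\pm-\gamma_\pm$ and $r$, and each derivative of $r$, are $O(\psi^\beta)$. The bounds are locally uniform in $\vartheta$.
\end{lemma}

\begin{proof}
We have $c_\pm-\gamma_\pm=O(\psi)$. Suppose that $c_\pm-\gamma_\pm=O(\psi^{\beta_0})$, and let $\beta_1<\min(n,N+1,2\beta_0)$. By \eqref{eq:cauchy}, the boundary values of $r$ are $O(\psi^{\beta_1})$.

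Let $\tilde\phi>0$ be the principal Dirichlet eigenfunction of $\A_1$ on an open interval containing $[\alpha_+,\alpha_-]$. If that interval is close enough to $[\alpha_+,\alpha_-]$, then $\LL_1(\psi^{\beta_1}\tilde\phi)\ge0$, because $\beta_1<n$. For large $s$, $\tilde\phi$ is bounded away from zero on $[c_+(s),c_-(s)]$. Comparison gives $r=O(\psi^{\beta_1})$.

By (I), the derivatives of $r$ obey the same bound with any smaller exponent. By \eqref{eq:cauchy}, so does $c_\pm-\gamma_\pm$. Finitely many repetitions reach $\beta$. All constants are locally uniform, by Proposition \ref{prop:stefan} and Lemma \ref{lem:known}.
\end{proof}

\begin{remark}[The Taylor series at $p=0$]\label{rem:series}
Exchange the indices $0$ and $1$ in this construction, so that $k$, $\omega$ and $s$ change sign and $\psi$ becomes $e^s$. Equation \eqref{eq:recursion} becomes $(\A_0-j\omega)d_j=0$, whose Dirichlet problem is uniquely solvable for \emph{every} $j$. The proof of Lemma \ref{lem:decay} applies as $s\to-\infty$, using (M) and the supersolution $e^{\beta_1s}$. It gives $c_\pm(s)-\gamma^N_\pm(e^s)=O(e^{\beta s})$ for all $\beta<N+1$. The recursion therefore produces the convergent series of Proposition \ref{prop:IFT}.$(ii)$ at $\lambda=0$. By Theorem \ref{thm:analytic}, this series determines the whole optimal policy.
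\end{remark}

\subsection{The singular part}

Put $S_n(\varepsilon)=\varepsilon^n$ if $n\notin\mathbb N$, and $S_n(\varepsilon)=\varepsilon^n\log(1/\varepsilon)$ if $n\in\mathbb N$.

\begin{theorem}\label{thm:expansion}
Let Assumption \ref{ass} hold, let $|\mu_0|<\mu_1$, and let $n$ be given by \eqref{eq:n}. There exist $\Lambda\in\R$, $\delta>0$ and polynomials $Q_\pm$ of degree at most $n$ such that
\begin{equation}\label{eq:main}
a_\pm(1-\varepsilon)=Q_\pm(\varepsilon)-\Lambda\,\frac{2\pi\,e^{(nk-\mu_1/\eta^2)\alpha_\pm}}{L^2|D_\pm|}\,S_n(\varepsilon)+R_\pm(\varepsilon),
\end{equation}
where $R_\pm^{(j)}(\varepsilon)=O(\varepsilon^{n+\delta-j})$ as $\varepsilon\downarrow0$, for every $j\ge0$. Moreover,
\[
Q_\pm(0)=\alpha_\pm,\qquad Q_\pm'(0)=-z'(\alpha_\pm)/D_\pm>0.
\]
In particular, $a_\pm\in C^\beta([0,1])$ for all $\beta<n$, and also for $\beta=n$ when $n\notin\mathbb N$.
\end{theorem}

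\begin{proof}
Take the integer $N$ with $N<n\le N+1$, and fix $\beta\in(N,n)$. The number $\delta>0$ may decrease from line to line.

\emph{Step 1. Expansion of $r$.} Let $\tilde r(\cdot,s)$ be $r(\cdot,s)$ transported affinely to $[\alpha_+,\alpha_-]$. Both $c_\pm-\alpha_\pm$ and $c'_\pm$ are $O(\psi)$. Hence Lemma \ref{lem:decay} and \eqref{eq:cauchy} give
\[
\LL_1\tilde r=O(\psi^{\beta+1}),\qquad \tilde r(\alpha_\pm,s)=\zeta_\pm\psi^{N+1}+O(\psi^{\beta+1}).
\]
By the Fredholm alternative, there exist a smooth $d$ and an element $\phi$ of the Dirichlet kernel of $\A_1+(N+1)\omega$ such that
\begin{equation}\label{eq:d}
\big(\A_1+(N+1)\omega\big)d=\omega\phi,\qquad d(\alpha_\pm)=\zeta_\pm .
\end{equation}
Then $\psi^{N+1}(d+s\phi)$ is annihilated by $\LL_1$. Subtract it from $\tilde r$. Subtract also the function, affine in $x$, that has the remaining boundary values. The result vanishes at $\alpha_\pm$ and, by (I), its image under $\LL_1$ is $O(\psi^{N+1+\delta})$.

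Expand it in the basis $(\phi_j)$ and use Duhamel's formula. If $n_j\le N+1$, the $j$th coefficient is $A_j\psi^{n_j}+O(\psi^{N+1+\delta})$ for a constant $A_j$. The sum of the other modes is $O(\psi^{N+1+\delta})$ in $L^2$. A mode with $n_j=N+1$ can be absorbed into $d$. We obtain
\begin{equation}\label{eq:rexp}
\tilde r=\sum_{n_j<N+1}A_j\psi^{n_j}\phi_j+\psi^{N+1}(d+s\phi)+O(\psi^{N+1+\delta}).
\end{equation}
By (I), this holds uniformly in $x$ and may be differentiated. If $n<N+1$, set $\Lambda=LA_1/2$. If $n=N+1$, define $\Lambda$ by $\phi=(2\Lambda/L)\phi_1$.

\emph{Step 2. Return to the belief.} By \eqref{eq:cauchy},
\[
c_\pm=\gamma_\pm(\psi)-\tilde r_x(\alpha_\pm,s)/D_\pm+O(\psi^{\beta+1}).
\]
Along the boundary, $\varepsilon=1-p$ satisfies $\varepsilon/(1-\varepsilon)=\psi e^{-kc_\pm}$. Let $\psi_\pm(\varepsilon)=e^{k\alpha_\pm}\varepsilon+O(\varepsilon^2)$ be the analytic solution of the same equation with $\gamma_\pm(\psi)$ in place of $c_\pm$. Then $\psi=\psi_\pm(\varepsilon)+O(\varepsilon^{\beta+1})$. So there are polynomials $\tilde Q_\pm$ with
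\begin{equation}\label{eq:full}
\begin{split}
a_\pm(1-\varepsilon)={}&\tilde Q_\pm(\varepsilon)-\sum_{n_j<N+1}\frac{A_j\phi_j'(\alpha_\pm)}{D_\pm}\,(e^{k\alpha_\pm}\varepsilon)^{n_j}\\
&-\frac{\phi'(\alpha_\pm)}{D_\pm}\,(e^{k\alpha_\pm}\varepsilon)^{N+1}\log\frac1\varepsilon+O(\varepsilon^{N+1+\delta}).
\end{split}
\end{equation}
Since $\phi_1'(\alpha_\pm)/D_\pm=\pi e^{-\mu_1\alpha_\pm/\eta^2}/(L|D_\pm|)$, this gives \eqref{eq:main} with $R_\pm=O(\varepsilon^{n+\delta})$. The first two coefficients of $Q_\pm$ come from \eqref{eq:first}.

Finally, view $R_\pm$ as a function of the log-odds $s+kc_\pm(s)$. It has bounded derivatives of all orders near $+\infty$, by Proposition \ref{prop:stefan}. So (I) yields the bounds on $R_\pm^{(j)}$, and the H\"older regularity follows from these and Theorem \ref{thm:analytic}.
\end{proof}

\section{Sharpness of the Exponent}\label{sec:sharp}

Theorem \ref{thm:expansion} leaves open whether $\Lambda$ is ever nonzero. We first show that it almost always is. We then prove a loss of smoothness that admits no exceptions.

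\subsection{The singular coefficient as a function of the parameters}

For $N\ge1$, let $\Theta_N=\{\vartheta\in\Theta:N<n<N+2\}$. These open sets cover $\Theta$. On $\Theta_N$ define the analytic function
\begin{equation}\label{eq:b}
b_N=\frac{\pi\eta^2}{2\omega L}\big(\zeta_+^Ne^{\mu_1\alpha_+/\eta^2}+\zeta_-^Ne^{\mu_1\alpha_-/\eta^2}\big).
\end{equation}
Unlike $\Lambda$, it is determined by ordinary differential equations on the fast trend's band.

\begin{proposition}\label{prop:Xi}
There is a real-analytic function $\Xi$ on $\Theta$ with the following properties.
\begin{enumerate}
\item[(i)] Where $n\notin\mathbb N$, we have $\Xi=\Lambda\sin(\pi n)$.
\item[(ii)] Where $n=N+1$, we have $\Lambda=b_N$ and $|\Xi|=\pi|b_N|$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1. An integral formula.} Let $\vartheta\in\Theta_N$, and let $r$ be given by \eqref{eq:r}. Put $\phi^*=e^{2\mu_1x/\eta^2}\phi_1$, regarded as a function on $\R$, and
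\[
M_N(s)=\int_{c_+(s)}^{c_-(s)}r\,\phi^*\dd x .
\]
Two integrations by parts give $M_N'+nM_N=B_N$, where
\[
B_N=\Big[\frac{\eta^2}{2\omega}\big(r_x\phi^*-r\,(\phi^*)'\big)+\Big(\frac{\mu_1}{\omega}+c'\Big)r\phi^*\Big]_{x=c_+}^{x=c_-}.
\]
On the boundary $r=F_\pm(c_\pm,\psi)$ and $r_x=\partial_xF_\pm(c_\pm,\psi)$. So $B_N$ is a polynomial of degree at most $N$ in $\psi$, whose coefficients are analytic functions of $(c(s),c'(s),\vartheta)$.

As $s\to-\infty$, both $M_N$ and $B_N$ are $O(\psi^N)$. As $s\to+\infty$, we have $\phi^*(c_\pm)=O(\psi)$. Together with \eqref{eq:cauchy} and Lemma \ref{lem:decay}, this gives
\begin{equation}\label{eq:B}
B_N-b_N\psi^{N+1}=O(\psi^{\beta+1})\qquad\text{for }1\le\beta<\min(n,N+1),
\end{equation}
locally uniformly in $\vartheta$. Since $n<N+2$, we can choose $\beta$ with $\beta+1>n$. Then
\[
\Gamma_N=\int_{-\infty}^0e^{ns}B_N\dd s+\int_0^\infty e^{ns}\big(B_N-b_N\psi^{N+1}\big)\dd s
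\]
converges, and
\begin{equation}\label{eq:M}
e^{ns}M_N(s)=\Gamma_N+b_N\int_0^se^{(n-N-1)t}\dd t+o(1)\qquad\text{as }s\to+\infty .
\end{equation}
For $n\ne N+1$, set $\Lambda_N=\Gamma_N+b_N/(N+1-n)$.

We have $M_N=\int_{\alpha_+}^{\alpha_-}\tilde r\phi^*\dd x+O(\psi^{\beta+1})$ and $\int_{\alpha_+}^{\alpha_-}\phi_1\phi^*\dd x=L/2$. Comparing \eqref{eq:M} with \eqref{eq:rexp}, we find
\begin{equation}\label{eq:Lambda}
\Lambda=\Lambda_N\ \text{ if }N<n<N+1,\qquad \Lambda=b_N\ \text{ if }n=N+1.
\end{equation}

\emph{Step 2. Analyticity of $\Gamma_N$.} Fix $\vartheta_0\in\Theta_N$. By Proposition \ref{prop:IFT}.$(iii)$, $c$ extends holomorphically to a complex ball around $\vartheta_0$, with values in the complexification of $C^{5/4}(\R)^2$. On a smaller ball, independent of $s$, the function $B_N(s)$ is therefore holomorphic and bounded by a constant times $\max(1,\psi^N)$. This settles the integral over $(-\infty,0]$, because $\operatorname{Re}n>N$ near $\vartheta_0$.

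For the other integral, \eqref{eq:B} is known only for real parameters. We extend it by the following fact. Suppose that $G$ is holomorphic on a complex ball of radius $R$ about a real point, with $|G|\le1$ throughout and $|G|\le\tau\le1$ at the real points. Then, for any $\theta\in(0,1)$, we have $|G|\le\tau^\theta$ on a concentric ball whose radius depends only on $R$ and $\theta$. Indeed, apply the two-constants theorem to
\[
t\mapsto G\big(\operatorname{Re}\vartheta+t\operatorname{Im}\vartheta/|\operatorname{Im}\vartheta|\big)
\]
on the upper half-disc of radius $R/2$. Seen from $i|\operatorname{Im}\vartheta|$, the harmonic measure of the diameter tends to $1$ as $\operatorname{Im}\vartheta\to0$.

Hence $B_N-b_N\psi^{N+1}=O(\psi^{\theta(\beta+1)})$ for $s\ge0$, uniformly on a fixed complex ball. Choose $\theta$ with $\theta(\beta+1)>n(\vartheta_0)$. The second integral then converges uniformly on a complex neighbourhood of $\vartheta_0$, so $\Gamma_N$ is analytic.

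\emph{Step 3. Matching.} Suppose that $N+1<n<N+2$, so that $\vartheta\in\Theta_N\cap\Theta_{N+1}$. For some constant $m$,
\[
M_N-M_{N+1}=\psi^{N+1}\int_{c_+}^{c_-}d_{N+1}\phi^*\dd x=m\psi^{N+1}+O(\psi^{N+2}).
\]
Multiply by $e^{ns}$ and use \eqref{eq:M} for both indices. For another constant $m'$, we get
\[
\Lambda_N-\Lambda_{N+1}=m'e^{(n-N-1)s}+o(1).
\]
The left-hand side does not depend on $s$, so $m'=0$ and $\Lambda_N=\Lambda_{N+1}$.

The function $\sin(\pi n)/(N+1-n)$ is entire in $n$ and has modulus $\pi$ at $n=N+1$. So $\Lambda_N\sin(\pi n)$ extends analytically to $\Theta_N$, and these functions agree on overlaps. They define $\Xi$, and \eqref{eq:Lambda} gives $(i)$ and $(ii)$.
\end{proof}

It now suffices to find one parameter at which a local quantity is nonzero. The next lemma is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:residue}
\begin{enumerate}
\item[(i)] If $C$ is quadratic, $\mu_0\le0$ and $n=2$, then $b_1>0$.
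\item[(ii)] For every $C$ satisfying Assumption \ref{ass}, there is a $\vartheta\in\Theta$ with $n=2$ and $b_1>0$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:generic}
Fix a cost satisfying Assumption \ref{ass}. The set $Z=\{\vartheta\in\Theta:\Lambda=0\}$ is the zero set of a real-analytic function that is not identically zero. It is therefore closed in $\Theta$ and has Lebesgue measure zero.

For $\vartheta\notin Z$, neither $a_+$ nor $a_-$ belongs to $C^\beta([0,1])$ for any $\beta>n$. If in addition $n$ is an integer, neither belongs to $C^n([0,1])$.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:Xi}, $Z=\{\Xi=0\}$. By Lemma \ref{lem:residue}, $\Xi$ does not vanish identically on the connected set $\Theta$. The remaining claims follow from \eqref{eq:main}.
\end{proof}

\begin{remark}
Since $L>x_-^\circ-x_+^\circ$, we have $n\to1$ as $\mu_1\to\infty$ with the other parameters fixed. So for each $\beta>1$ there are parameters with $a_\pm\notin C^\beta([0,1])$. On the other hand, $n\to\infty$ as $\mu_0\downarrow-\mu_1$, in agreement with Theorem \ref{thm:analytic}.$(ii)$.
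\end{remark}

\subsection{Unbounded curvature without exceptions}

\begin{theorem}\label{thm:curvature}
Let Assumption \ref{ass} hold, and suppose that $\mu_1>0$ and
\begin{equation}\label{eq:cond}
\mu_1^2>2\mu_0^2+2\rho\eta^2+4\pi^2\eta^4/L^2 .
\end{equation}
Then $a_+''$ and $a_-''$ are both unbounded near $p=1$.
\end{theorem}

\begin{proof}
Condition \eqref{eq:cond} says that $n_2<2$, so we take $N=1$. Suppose that one of $a''_\pm$ is bounded near $1$. No $\phi_j'$ vanishes at $\alpha_\pm$. Hence \eqref{eq:full} forces $\phi=0$, and $A_j=0$ whenever $n_j<2$. By \eqref{eq:rexp} and \eqref{eq:d},
\[
\tilde r=\psi^2d+O(\psi^{2+\delta}),\qquad (\A_1+2\omega)d=0,\qquad d(\alpha_+)=\zeta^1_+>0 .
\]
Because $n_2<2$, the function $e^{\mu_1x/\eta^2}d$ is a sinusoid with period less than $L$. So there are points $x_1<x_2$ in $(\alpha_+,\alpha_-)$ with $d(x_1)<0<d(x_2)$.

From \eqref{eq:r} we get $r_s+r=u^1-w$. The function $U=u^1_s=r_{ss}+r_s$ therefore satisfies $\psi^{-2}U\to2d$ on $(\alpha_+,\alpha_-)$. For a large $T$,
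\begin{equation}\label{eq:signs}
U(x_1,T)<0<U(x_2,T).
\end{equation}
On the other hand, $U$ is bounded and $\LL_1U=0$. Differentiating $u^1(c_\pm(s),s)=\kappa_\pm$ and using \eqref{eq:stefan}, we find
\[
U=D_\pm(c_\pm)\,(c_\pm')^2/\Pi\qquad\text{on }x=c_\pm(s).
\]
Thus $U\ge0$ on the curve $c_+$ and $U\le0$ on the curve $c_-$.

Work in $\overline\CC\cap\{s\le T\}$. By (M), the component of $\{U<0\}$ containing $(x_1,T)$ must reach the lateral boundary, and it can do so only on $c_-$. Likewise, the component of $\{U>0\}$ containing $(x_2,T)$ reaches $c_+$. Since $c_+(T)<x_1<x_2<c_-(T)$, a path from $(x_1,T)$ to $c_-$ must meet any path from $(x_2,T)$ to $c_+$. This is impossible, because the two components are disjoint.
\end{proof}

For example, take $C(x)=x^2/2$, $\rho=\eta=K^\pm=1$, $\mu_0=0$ and $\mu_1=4$. Then $L>2$, so \eqref{eq:cond} holds. Both boundaries extend analytically across $p=0$, and both have unbounded curvature at $p=1$.

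\appendix
\section{Proof of Lemma \ref{lem:residue}}\label{app}

Put $m_i=\mu_i/\eta^2$. By \eqref{eq:first} and \eqref{eq:b}, $b_1$ has the sign of
\begin{equation}\label{eq:sign}
\frac{(I_0^+)^2}{I_1^+}-\frac{(I_0^-)^2}{I_1^-},\qquad\text{where }\ I_0^\pm=e^{m_0\alpha_\pm}|z'(\alpha_\pm)|,\quad I_1^\pm=e^{m_1\alpha_\pm}|w''(\alpha_\pm)| .
\end{equation}
This sign is unchanged by a translation of $x$.

\emph{Proof of (i).} Translate so that $[\alpha_+,\alpha_-]=[-l,l]$. Let $\nu_i=(m_i^2+2\rho/\eta^2)^{1/2}$ and
\[
E_i(x)=\frac{\sinh(\nu_i(l+x))}{\sinh(2\nu_il)} .
\]
If $\A_iy=-g$ with $g\ge0$ and $y(\pm l)=0$, Green's formula gives
\[
e^{m_i\alpha_\pm}|y'(\alpha_\pm)|=\frac2{\eta^2}\int_{-l}^le^{m_ix}g(x)E_i(\mp x)\dd x .
\]
Apply this with $(i,y,g)=(1,w',f')$ and with $(i,y,g)=(0,w-z,(\mu_1-\mu_0)w')$. In both cases,
\begin{equation}\label{eq:diff}
I_i^+-I_i^-=\frac2{\eta^2}\int_0^l\big(e^{-m_ix}g(-x)-e^{m_ix}g(x)\big)\big(E_i(x)-E_i(-x)\big)\dd x .
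\end{equation}
The second factor is positive. As $f'$ is constant and $m_1>0$, we get $I_1^+<I_1^-$.

Next put $\tau_1=\nu_1-m_1$ and $\tau_2=\nu_1+m_1$, so that $0<\tau_1<\tau_2$. Solving $\A_1w'=-f'$ with $w'(\pm l)=0$ gives
\[
w'(x)=\frac{f'}\rho\Big(1-\frac{\sinh(\tau_2l)\,e^{\tau_1x}+\sinh(\tau_1l)\,e^{-\tau_2x}}{\sinh((\tau_1+\tau_2)l)}\Big).
\]
So $w'(-x)-w'(x)$ is a positive multiple of
\[
\sinh(\tau_2l)\sinh(\tau_1x)-\sinh(\tau_1l)\sinh(\tau_2x).
\]
This is nonnegative on $[0,l]$, because $\sinh(\tau_2x)/\sinh(\tau_1x)$ increases on $(0,\infty)$. Since $m_0\le0$, \eqref{eq:diff} gives $I_0^+\ge I_0^->0$. Hence the expression in \eqref{eq:sign} is positive.

\emph{Proof of (ii).} Let $x_*$ be the zero of $f$, and put $f_\epsilon(x)=f(x_*+\epsilon x)/\epsilon$. This function is analytic in $(\epsilon,x)$, with $f_0(x)=f'(x_*)x$. The condition $n=2$ reads
\begin{equation}\label{eq:n2}
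2\mu_0^2=\mu_1^2-2\rho\eta^2-\pi^2\eta^4/L^2 .
\end{equation}
Fix $\eta$, $\rho$ and $K^\pm$. Take $\mu_1$ so large that the right-hand side is positive for the marginal cost $f_0$. By the proof of Lemma \ref{lem:known}, the thresholds for $f_\epsilon$ depend continuously on $\epsilon$. So for small $\epsilon$, \eqref{eq:n2} defines a continuous function $\mu_0(\epsilon)\in(-\mu_1,0)$. The expression in \eqref{eq:sign} is positive at $\epsilon=0$ by $(i)$, and therefore for some $\epsilon>0$.

The substitution $x\mapsto x_*+\epsilon x$ carries this problem to the one with marginal cost $f$ and parameters $(\epsilon\mu_0(\epsilon),\epsilon\mu_1,\epsilon\eta,\rho,\epsilon K^+,\epsilon K^-)$. It preserves both $n$ and the sign in \eqref{eq:sign}. \qed

\end{document}
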